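# Minimax Tests for Isotropic Gaussian Spatial Correlation in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Residuals from a spatial smoother often look correlated, but the smoother or the unknown trend may be responsible. We determine, up to constants, how much correlation is needed before it can be detected when its form is unknown. There are $n$ random sites in a cube of dimension $D\ge2$, with an unknown density bounded above and below, and the trend lies in a given Sobolev ball of order greater than $D/4$. Under the null hypothesis the errors are independent with bounded variances. Under the alternative a stationary Gaussian field of bounded variance is added. Its size is measured by the sum of squared covariances over pairs of sites, after discounting any component with the smoothness allowed for the trend, up to a constant factor. The minimax detectable size is of order $n^{1/D}$ over all isotropic covariances, and of order $(\log n)^{1/2}$ over those with a nonincreasing spectral density. In the first class, any test based on a single quadratic form, such as Moran's, needs $n^{2/D}$ up to logarithms. Without isotropy, sizes of order $n^2$ can escape every test. We also give the rates when only short lags are counted.

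**Key words:** minimax testing; spatial trend; isotropy; random design; periodogram; Moran's statistic.

## 1. Introduction

An analyst who smooths spatial data must decide whether to treat the errors as correlated, and the decision can change the map completely. Francisco-Fernández and Opsomer (2003) showed this for a survey of lake chemistry. They estimated an exponential covariance from pilot residuals and used it to correct generalized cross-validation, which turned an erratic surface into a smooth one. They then asked whether the estimated correlation belonged to the data or had been produced by their procedure. A bootstrap experiment suggested that it was real, but also showed that their procedure reports some correlation when the errors are independent.

This article asks when that question can be answered. There are two obstacles. First, one realization of a smooth random field is itself a possible trend (see Opsomer et al., 2001). Second, the shape and range of the correlation are unknown, so the analyst does not know which pattern to look for. We separate the two effects. For trends of Sobolev smoothness greater than $D/4$, the trend hides the part of the field that it can imitate, and has no further effect on the rate of detection. What remains is the price of not knowing the covariance. We find its exact order for two classes of isotropic Gaussian fields.

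The classical tests for spatial correlation use a quadratic form with weights fixed in advance (Moran, 1950; Cliff and Ord, 1981) or a smoothed variogram (Diblasi and Bowman, 2001). Rate-optimal tests against nonparametric alternatives are available for equally spaced series without a nonparametric trend (Ermakov, 1994; Guay et al., 2013; Butucea and Zgheib, 2016). Cai and Ma (2013) treat replicated Gaussian vectors, and Arias-Castro et al. (2012) treat correlation confined to an unknown subset of coordinates. For irregular sites, related work concerns estimation of the covariance (Subba Rao, 2018; Wang and Ghosh, 2026) or of the error variance under an unknown trend (Shen et al., 2020; Aronow and Lopatto, 2026). We know of no earlier minimax detection rate for an isotropic covariance of unknown shape at irregular sites, even when the trend is known.

Several ingredients are borrowed. Local contrasts that remove a trend go back at least to Gasser et al. (1986), and integrated periodograms at random sites are studied by Subba Rao (2018). Level-dependent thresholds, and priors supported on about $\sqrt K$ of $K$ coordinates, come from testing in Gaussian sequence models (Lepski and Spokoiny, 1999; Baraud, 2002; Ingster and Suslina, 2003; Wei et al., 2019). The work here is to obtain these effects from one realization of a field, with an unknown design and only two error moments, and without losing logarithmic factors.

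Section 2 describes the model and the test, and gives the upper bound. Section 3 gives the lower bounds. Section 4 applies the results to the exponential model, and Section 5 states their limitations. Proofs are in the Appendix.

## 2. Testing for Correlation with an Unknown Trend

### 2.1 *Model and Size of the Correlation*

We observe $(X_i,Y_i)$, where

$$Y_i=m(X_i)+Z(X_i)+e_i,\qquad i=1,\dots,n. \tag{1}$$

Fix $D\ge2$, $\beta>D/4$, $M\ge2$ and $0<\kappa\le2$. Write $\hat h(\omega)=\int e^{-i\omega\cdot x}h(x)\,dx$. The assumptions are as follows.

- *A*1. The pairs $(X_i,e_i)$ are independent and identically distributed (i.i.d.). The sites have a density $f$ on $[0,1]^D$ with $1/M\le f\le M$. Also $E(e_i\mid X_i)=0$ and $E(e_i^2\mid X_i)\le M$.
- *A*2. The trend $m$ has an extension to $\mathbb R^D$ with $\int(1+|\omega|^2)^\beta|\hat m(\omega)|^2d\omega\le M$.
- *A*3. $Z$ is a measurable, centered, stationary Gaussian field, independent of the $(X_i,e_i)$. Its covariance is $C(x)=\int e^{i\omega\cdot x}F(d\omega)$, with $C(0)\le1$.
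- *A*4. The analyst chooses a maximum lag $\ell=\ell_n\le1$ such that $N=n^2\ell^D\ge n^\kappa$.

The density $f$ need not be continuous, and the error law may vary arbitrarily with location. The null hypothesis is $C=0$. A test has *level* $\eta$ if its null rejection probability is at most $\eta$ for every design, error law and trend satisfying A1 and A2.

The number of pairs of sites within lag $\ell$ is of order $N$. The expected sum of their squared covariances is of the order of

$$T(C)=n^2\int_{[-\ell,\ell]^D}C(x)^2\,dx .$$

Taking $\ell=1$ counts all pairs. To discount what a trend could imitate, put $S(F)=\int(1+|\omega|^2)^\beta F(d\omega)$ and

$$T_Q(C)=\inf\{T(C_2):\ C=C_1+C_2,\ S(F_1)\le Q\}. \tag{2}$$

Here $C_1,C_2$ range over stationary covariances, with spectral measures $F_1,F_2$. Result 2 below shows that this discount is necessary.

We consider two classes of alternatives. The class $\mathcal C_{\rm iso}$ contains every isotropic covariance allowed by A3, with no condition on smoothness or decay. The subclass $\mathcal C_{\rm mon}$ contains those with a spectral density that is nonincreasing in $|\omega|$. It includes the exponential, Matérn and rational quadratic models at all ranges, and their mixtures.

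### 2.2 *The Test*

Divide frequency space into rings $B_k=\{r_{k-1}\le|\omega|<r_k\}$ of volume $v_k$, where $r_0=0$ and $r_1=1$. The test has one version for each class:

| Class | $r_{k+1}$ | $J$ | $j_*$ is the largest integer with |
|---|---|---|---|
| $\mathcal C_{\rm iso}$ | $r_k+\min(r_k,1/\ell)$ | $N^{1/D}$ | $2^{j_*}\le(n/\log^2n)^{1/D}$ |
| $\mathcal C_{\rm mon}$ | $2r_k$ | $\log n$ | $2^{j_*}\le n^{2/(4\beta+D)}$ |

The *scale* $j(k)$ of ring $k$ is the largest $j\le j_*$ with $2^j\le r_k$. Let $d$ be the dimension of the space of polynomials of degree at most $\lfloor\beta\rfloor$, and put $n_1=\lfloor n/\{16M(d+1)\}\rfloor$.

Split the sample into four parts of size $\lfloor n/4\rfloor$. In each part, and separately for each $j=0,\dots,j_*$, form $n_1$ *groups* by repeating the following steps.

1. Draw a dyadic cube of side $2^{-j}$ uniformly at random.
2. Take the first $d+1$ observations in that cube not yet used at this scale.
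3. Fit a polynomial of degree $\lfloor\beta\rfloor$ to them by least squares. With residuals $R_a$ at sites $X_a$, set $\Phi(\omega)=\sum_aR_ae^{-i\omega\cdot X_a}$.

If a cube runs out of observations, the test does not reject. Otherwise, use the groups $u$ of scale $j(k)$ in part $i$ to compute

$$P_k^{(i)}=\frac{n}{\sqrt{v_k}}\,\frac1{n_1(n_1-1)}\sum_{u\ne u'}\int_{B_k}\Phi_u(\omega)\overline{\Phi_{u'}(\omega)}\,d\omega .$$

Three parts choose weights for the fourth. Put $P_k^{\min}=\min_{i\le3}P_k^{(i)}$ and

$$\tau_k=\max\Big(1,\frac{\sqrt{Jv_k}}n\Big),\qquad t_k=4^{\beta j(k)}\frac{\sqrt{Jv_k}}n .$$

Set $\psi_k=0$ if $v_k>n^2$, and otherwise

$$\psi_k=\min\big\{t_k,\ I(\tau_k=1)+P_k^{\min}I(P_k^{\min}>\tau_k)\big\}.$$

The test statistic is

$$U=\sum_k\psi_kP_k^{(4)}. \tag{3}$$

The first indicator in $\psi_k$ collects weak correlation spread over many rings. The second term finds correlation concentrated in a few rings. The cap $t_k$ limits what any admissible trend can contribute.

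**Result 1.** *Assume A1–A4 and let $0<\eta<1$. There are constants $A_0,A,n_0$, depending only on $D,\beta,M,\kappa,\eta$, such that the following holds for $n\ge n_0$ and either version of the test. The test that rejects when $U>A_0\sqrt J$ has level $\eta$. It rejects with probability at least $1-\eta$ whenever $C$ is in the corresponding class and*

$$T_A(C)\ge A\sqrt J .$$

The detectable size is thus $N^{1/(2D)}$ for $\mathcal C_{\rm iso}$ and $(\log n)^{1/2}$ for $\mathcal C_{\rm mon}$. Running both versions at level $\eta/2$ gives both rates at once.

## 3. Limits on Detection

Throughout this section A4 holds, and $f$ is any density allowed by A1. The first result justifies (2). It applies even to tests designed with knowledge of $C$.

**Result 2.** *Let $\ell=1$ and $0<\epsilon<1$, and let $C$ satisfy A3 with $T_\epsilon(C)<\epsilon$. If $m=0$ and the $e_i$ are standard normal, every test of level $\eta$ has power at most $\eta+A\sqrt\epsilon$ at $C$. Here $A$ depends only on $D,\beta,M$.*

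The next result shows that both rates in Result 1 are optimal.

**Result 3.** *Let $0<\eta<1/2$ and take either class, with its value of $J$. There is $c>0$ such that the following holds for each fixed $Q$ and all large $n$. Every test of level $\eta$ has power at most $2\eta$ at some $C$ in the class with*

$$T_Q(C)\ge c\sqrt J,$$

*where $m=0$ and $e_i\sim N(0,1-C(0))$. In $\mathcal C_{\rm iso}$, this $C$ can be taken to vanish for $|x|>\ell$. In $\mathcal C_{\rm mon}$, it can be taken to be a finite sum of exponential covariances.*

The proof uses the level only under independent standard normal observations. Knowing the design, the trend and the null error law therefore does not improve the rate. When the range is finite, the boundary can be stated without the discount.

**Corollary.** *Assume A1–A4, and consider the isotropic covariances that vanish for $|x|>\ell$. Put*

$$T^*=N^{1/(2D)}+N\ell^{4\beta}.$$

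*For $0<\eta<1/2$ there are $A,c>0$ such that, for large $n$, the first version of the test has power at least $1-\eta$ whenever $T(C)\ge AT^*$. Every test of level $\eta$ has power at most $2\eta$ at some such alternative with $T(C)\ge cT^*$.*

The short-range asymptotics of Francisco-Fernández and Opsomer (2003) correspond to a range of order $n^{-1/D}$. With $\ell=n^{-1/D}$ the second term of $T^*$ is negligible. In the plane, the critical root mean square covariance $(T^*/N)^{1/2}$ is then of order $n^{-3/8}$.

Call a test *quadratic* if it rejects when $Y^TWY>w$, where the symmetric matrix $W$ and the number $w$ depend only on the sites. This includes one-sided tests based on Moran's or Geary's ratio, or on a linear contrast of a binned semivariogram. These may be computed from the residuals of any linear pilot smoother.

**Result 4.** *Fix $Q$. For any sequence of quadratic tests of level $\eta$, there are $C_n\in\mathcal C_{\rm iso}$, vanishing for $|x|>\ell$, with*

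$$T_Q(C_n)\ge cN^{1/D}(\log n)^{-4}$$

*for large $n$, at which the power is at most $\eta+o(1)$. Here $c>0$ is a constant, $m=0$ and $e_i\sim N(0,1-C_n(0))$.*

In the planar case above, such tests miss covariances of root mean square $n^{-1/4}$, up to logarithms. Finally, isotropy cannot simply be dropped.

**Result 5.** *For any $n$, $Q$, $0<\epsilon<1$ and any test of level $\eta$, there is a stationary covariance with $C(0)=\epsilon$ and $T_Q(C)\ge c\epsilon^2N$ at which the power is at most $\eta+\epsilon$. Here $c>0$ depends only on $D$, $m=0$, and the $e_i$ are standard normal.*

## 4. Example

Take $D=2$, $\beta=2$ and $\ell=1$. Consider the model used in the lake study, $C(x)=\sigma^2e^{-|x|/\varrho}$, with $\sigma^2\le1$ and $1/n\le\varrho\le1$. Its spectral density is of order $\sigma^2\varrho^2(1+\varrho|\omega|)^{-3}$. Put $K=\max(1/\varrho,n^{1/5})$ and write $\sigma^2=\lambda\sigma_*^2$, where

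$$\sigma_*^2=\frac{\varrho K^2}n=\max\Big(\frac1{n\varrho},\ \varrho\,n^{-3/5}\Big).$$

The ring $K\le|\omega|<2K$ has spectral mass of order $\lambda K/n$. A component with $S(F_1)\le Q$ accounts for at most $QK^{-4}\le QK/n$ of it. By Lemma 1(ii) in the Appendix, $T_Q(C)$ is at least of order $\lambda^2$ once $\lambda/Q$ is large. Hence the second version of the test detects the correlation when $\lambda$ is a large multiple of $(\log n)^{1/4}$, without knowing its shape or range.

Now let $\lambda$ be small. Take $F_1=0$ if $\varrho\le n^{-1/5}$, and otherwise let $F_1$ be the restriction of $F$ to $|\omega|\le K$. Integrating the spectral density gives $S(F_1)=O(\lambda)$ and $T(C_2)=O(\lambda^2)$. By Result 2, no test has appreciable power.

So $\sigma_*^2$ is the detection boundary, up to a factor $(\log n)^{1/4}$. It is lowest at range $n^{-1/5}$. At shorter ranges too few pairs are correlated, and at longer ranges more of the field resembles a trend.

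## 5. Conclusion

Under A1–A4, isotropic correlation can be told apart from a trend without a covariance model, and we have found the order of the signal that this requires. The results concern rates. The constants in the upper and lower bounds, including the allowance $Q$, are not matched, and the critical value supplied by the proof is conservative. The test uses $\beta$ and $M$, which define the null hypothesis. We do not treat $\beta\le D/4$ or non-Gaussian fields.

## A. Proofs

We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, constants depend only on $D,\beta,M,\kappa,\eta$, and $n$ is large. For sequences, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean.

**Lemma 1.** *Tile frequency space by cubes $\Gamma$ of side $1/\ell$.*

*(i) $T(C)\asymp N\sum_\Gamma F(\Gamma)^2$.*

*(ii) If the sets $V_i$ are disjoint and $V_i$ meets at most $q_i$ cubes, then $T(C)\gtrsim N\sum_iF(V_i)^2/q_i$.*

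*(iii) For isotropic $C$ and the rings of the first version, $T(C)\lesssim n^2\sum_kF(B_k)^2/v_k$.*

*Proof.* For even integrable $h$,

$$\int C^2h=\iint\hat h(\omega-\omega')\,F(d\omega)F(d\omega').$$

Taking $h=\exp(-|x|^2/\ell^2)$ and applying Young's convolution inequality to the sequence $F(\Gamma)$ gives the upper bound in (i). For the lower bound take $h=\prod_i(1-|x_i|/\ell)_+$. Its transform is nonnegative, and is $\gtrsim\ell^D$ on $[-1/\ell,1/\ell]^D$.

Part (ii) follows from $F(\Gamma)^2\ge\sum_iF(\Gamma\cap V_i)^2$ and the Cauchy–Schwarz inequality.

For (iii), the rings with $r_{k-1}<1/\ell$ have total volume $\lesssim\ell^{-D}$. By Cauchy–Schwarz, the square of their total mass is $\lesssim\ell^{-D}\sum_kF(B_k)^2/v_k$. The other rings have width $1/\ell$, so each cube meets a bounded number of them. For these, isotropy gives $F(\Gamma\cap B_k)\lesssim F(B_k)\ell^{-D}/v_k$. Summing in (i) proves (iii). ∎

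**Reduction to independent groups.** Extend each of the four parts to an infinite sample from (1), with the same $Z$, and form the groups from the extended parts. Given $Z$, the successive observations in a cube are i.i.d., and the sequences in different cubes are independent. Hence the groups of a given part and scale are i.i.d., and the four parts are independent.

In each cube the expected supply of original observations is at least $\lfloor n/4\rfloor2^{-jD}/M$, and the expected demand is at most $n2^{-jD}/(16M)$. In both versions $n2^{-jD}\ge\log^2n$, because $\beta>D/4$. Chernoff's inequality and a union bound show that, with probability $1-o(1)$, only original observations are used. We may therefore work with the extended parts.

Put $g=m+Z$, regarded as a function on $[0,1]^D$. For a group of scale $j$ and fixed $g$, define $s_j$ by $s_j(x)dx=\sum_aE(R_a;X_a\in dx)$. Then $E\Phi=\hat s_j$, and $P_k^{(i)}$ has mean

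$$\theta_k=\frac{nE_k}{\sqrt{v_k}},\qquad E_k=E_k(g)=\int_{B_k}|\hat s_{j(k)}|^2 .$$

**Lemma 2.** *(i) If $\pi$ is a polynomial of degree at most $\lfloor\beta\rfloor$ on each cube of scale $j$, then $\sum_{j(k)=j}E_k\lesssim\|g-\pi\|_2^2$.*

*(ii) Fix $g$ with $\|g\|_4\le B$. Let $\lambda\ge0$ be a nonrandom sequence supported on finitely many rings of one scale. With a constant depending also on $B$,*

$$\operatorname{Var}\Big(\sum_k\lambda_kP_k^{(i)}\Big)\lesssim\|\lambda\|^2+\|\lambda\|\langle\lambda,\theta\rangle .$$

*(iii) For $k\ge2$, the mean of $E_k(Z)$ over $Z$ is $\gtrsim F(B_k)$.*

*Proof.* The residual vector of a group is $R=\Pi Y$, where $\Pi$ is an orthogonal projection that depends on the sites and annihilates the polynomials. It has rank one almost surely. Given the cube, the sites are independent, with density between $M^{-2}$ and $M^2$ times the uniform density.

(i) Given the sites, the mean of $R_a$ is at most $\sum_b|g-\pi|(X_b)$ in absolute value. So $|s_j(x)|$ is bounded by a constant times the sum of $|g-\pi|(x)$ and the average of $|g-\pi|$ over the cube containing $x$. Apply Plancherel's identity.

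(ii) Define $\nu(x)dx=\sum_aE(R_a^2;X_a\in dx)$. Since $R_a^2\le\sum_bY_b^2$, the argument in (i) gives $\|\nu\|_2\lesssim1+\|g\|_4^2$. Let

$$q(x)=\sum_k\lambda_kv_k^{-1/2}\int_{B_k}e^{-i\omega\cdot x}d\omega ,$$

so that $\|q\|_2\asymp\|\lambda\|$. Our statistic is a U-statistic in the groups, with kernel $h=n\sum_{a,b}R_aR'_b\,q(X_a-X'_b)$. We have $Eh=\langle\lambda,\theta\rangle$ and

$$Eh^2\lesssim n^2\iint q(x-y)^2\nu(x)\nu(y)\,dx\,dy\le n^2\|q\|_2^2\|\nu\|_2^2 .$$

The kernel is positive semidefinite. If $\mathcal H$ is its integral operator, the first projection $h_1=\mathcal H1$ therefore satisfies

$$Eh_1^2\le\|\mathcal H\|_{\rm op}\langle\mathcal H1,1\rangle\le(Eh^2)^{1/2}Eh .$$

Hoeffding's formula bounds the variance by $4Eh_1^2/n_1+2Eh^2/\{n_1(n_1-1)\}$, and $n_1\asymp n$.

(iii) Let $z(\omega)$ be the vector with entries $e^{i\omega\cdot X_a}$, and put $\Lambda(\omega,\xi)=E\{z(\omega)^*\Pi z(\xi)\}$. When $g=Z$, the spectral representation shows that $|\hat s_j(\omega)|^2$ has mean $\int|\Lambda(\omega,\xi)|^2F(d\xi)$.

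By translation and scaling, $\Lambda(\xi,\xi)\gtrsim\alpha(2^{-j}\xi)$, where $\alpha(\zeta)=E\|\Pi z(\zeta)\|^2$ is computed for uniform sites in the unit cube. The function $\alpha$ is continuous. It is positive for $\zeta\ne0$: otherwise, fixing $d$ generic sites would show that $e^{i\zeta\cdot x}$ equals a polynomial almost everywhere. By the Riemann–Lebesgue lemma, $\alpha(\zeta)\to E\operatorname{tr}\Pi=1$ as $|\zeta|\to\infty$. So $\alpha\gtrsim1$ on $|\zeta|\ge1/2$.

If $k\ge2$ and $\xi\in B_k$, then $2^{-j(k)}|\xi|\ge r_{k-1}/r_k\ge1/2$. Also $|\Lambda(\omega,\xi)-\Lambda(\xi,\xi)|\lesssim|\omega-\xi|$. Thus $|\Lambda(\cdot,\xi)|\gtrsim1$ on a ball of fixed radius around $\xi$. Since $B_k$ has width at least 1, it contains a fixed fraction of that ball. Integrate over $\xi\in B_k$. ∎

For a nonnegative sequence $x$, define

$$H(x)=\sum_kx_k\min(x_k,t_k).$$

**Lemma 3.** *Fix $g$ with $\|g\|_4\le B$. There is $A_1$, depending also on $B$, such that with probability at least $1-\eta/4$,*

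$$H(\theta)/A_1-A_1\sqrt J\ \le\ U\ \le\ A_1\big(\sqrt J+\langle t,\theta\rangle\big).$$

*Proof.* Write $H=H(\theta)$, and let constants depend on $B$.

*Size of the weights.* By Lemma 2(ii), $\operatorname{Var}P_k^{(i)}\lesssim1+\theta_k$. If $\theta_k>1$, this gives $E\psi_k^2\lesssim\min(\theta_k,t_k)^2$. If $\theta_k\le1$, independence of the three parts gives $\Pr(P_k^{\min}>x)\lesssim x^{-6}$, so $E\psi_k^2\lesssim\tau_k^{-4}$. In both cases

$$E\psi_k^2\lesssim\tau_k^{-4}+\theta_k\min(\theta_k,t_k). \tag{4}$$

We claim that $\sum\tau_k^{-4}\lesssim J$, summing over $v_k\le n^2$. In the second version there are $O(\log n)$ such rings. In the first, there are $O(\log n)$ rings with $r_{k-1}<1/\ell$. The $i$th ring after these has $v_k\asymp\ell^{-D}i^{D-1}$, and hence $\tau_k^2\asymp\max\{1,(i/J)^{D-1}\}$. The claim follows from $D\ge2$ and A4.

Let $\psi^j$ be the restriction of $\psi$ to scale $j$, and put $|\psi|=\sum_j\|\psi^j\|$. We show that

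$$E|\psi|\lesssim\sqrt J+(H\sqrt J)^{1/2}. \tag{5}$$

For the term $j=j_*$, this follows from (4) and the claim. In the second version each lower scale has one ring, and these contribute at most

$$\sum_{j(k)<j_*}t_k\lesssim\sqrt J\,2^{j_*(2\beta+D/2)}/n\le\sqrt J .$$

In the first version the lower scales contain $O(\log n+n^{1/D}\ell)$ rings. By (4) and Cauchy–Schwarz, their contribution is

$$\lesssim(\log n)^{1/2}(\log n+n^{1/D}\ell+H)^{1/2}.$$

This satisfies (5), because $J=n^{2/D}\ell\ge n^{\kappa/D}$.

*Fluctuation of $U$.* Condition on $\psi$, apply Lemma 2(ii) at each scale, and add the standard deviations. Then $U$ has mean $\langle\psi,\theta\rangle$ and standard deviation $\lesssim|\psi|+(|\psi|\langle\psi,\theta\rangle)^{1/2}$. By (5) and the inequalities of Chebyshev and Markov, with probability at least $1-\eta/8$,

$$|U-\langle\psi,\theta\rangle|\le\tfrac12\langle\psi,\theta\rangle+O\big\{\sqrt J+(H\sqrt J)^{1/2}\big\}. \tag{6}$$

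Both $H$ and $\langle\psi,\theta\rangle$ are at most $\langle t,\theta\rangle$, so the upper bound follows.

*Lower bound on the mean.* A ring with $j(k)<j_*$ has $v_k=o(n)$. Since $J\le n$, it has $\tau_k=1$. Thus all rings with $\tau_k>1$ have scale $j_*$, and Lemma 2(i) gives $\sum_{\tau_k>1}E_k\le B'$ for a constant $B'$. Take a large constant $L>\max(4,B')$ and divide the rings into three sets.

- Rings with $\theta_k<L\tau_k$ and $\tau_k>1$ contribute at most $L\sum_{\tau_k>1}\tau_k\theta_k\le LB'\sqrt J$ to $H$. This set includes every ring with $v_k>n^2$.
- Rings with $\theta_k<L$ and $\tau_k=1$ have $\psi_k\ge\min(t_k,1)\ge\min(t_k,\theta_k)/L$.
- Rings with $\theta_k\ge L\tau_k$ have $P_k^{\min}\ge\theta_k/2$, and hence $\psi_k\ge\min(t_k,\theta_k)/2$, except with probability $O(1/L)$ each.

Apply Markov's inequality to the contribution to $H$ of the exceptional rings in the third set. Except with probability $O(1/L)\le\eta/8$, they make up at most half of that set's contribution. In that case $\langle\psi,\theta\rangle\ge H/L-B'\sqrt J$. Combine this with (6), and absorb $(H\sqrt J)^{1/2}$ by the arithmetic–geometric mean inequality. ∎

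**Proof of Result 1.** Since $\beta>D/4$, the Sobolev embedding gives $\|m\|_4\lesssim1$.

*Level.* Split $m$ at frequency $2^j$ and apply the Poincaré inequality of order $\lfloor\beta\rfloor+1$ to the low-frequency part on each cube. This gives piecewise polynomials $\pi_j$ with

$$\|m-\pi_j\|_2^2\lesssim\int\min(1,2^{-j}|\omega|)^{2\lfloor\beta\rfloor+2}|\hat m(\omega)|^2d\omega .$$

Under the null hypothesis, Lemma 2(i) and A2 then yield

$$\langle t,\theta\rangle=\sqrt J\sum_k4^{\beta j(k)}E_k\lesssim\sqrt J\sum_j4^{\beta j}\|m-\pi_j\|_2^2\lesssim\sqrt J .$$

Lemma 3 now provides $A_0$.

*From the spectrum to the realization.* Put $\mu_1=0$ and $\mu_k=nF(B_k)/\sqrt{v_k}$ for $k\ge2$. Let $\lambda_k=\min(\mu_k,t_k)$, so that $\|\lambda\|^2\le\langle\lambda,\mu\rangle=H(\mu)$.

The maps $g\mapsto\hat s_j$ are linear. Hence $\langle\lambda,\theta\rangle$ is the squared norm of a Gaussian element of a Hilbert space. By Lemma 2(iii), the trace $V$ of its covariance is $\gtrsim H(\mu)$. Whatever its mean, diagonalizing the covariance gives $Ee^{-x\langle\lambda,\theta\rangle}\le(1+2xV)^{-1/2}$. For $V>0$, taking $x=1/(2\epsilon V)$ gives

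$$\Pr(\langle\lambda,\theta\rangle\le\epsilon V)\le\sqrt{e\epsilon}.$$

So there is a constant $\gamma\in(0,1)$ such that $\langle\lambda,\theta\rangle\ge2\gamma H(\mu)$ with probability at least $1-\eta/4$.

Considering the cases $\theta_k\le\gamma\lambda_k$ and $\theta_k>\gamma\lambda_k$ shows that

$$\gamma\lambda_k\theta_k\le\gamma^2\lambda_k^2+\theta_k\min(\theta_k,t_k).$$

Summing gives $H(\theta)\ge\gamma^2H(\mu)$ on the event above. Also $E\|Z\|_4^4\le3$, so $\|g\|_4\lesssim1$ with probability at least $1-\eta/4$. By Lemma 3 there is a constant $A_2$ such that the power is at least $1-\eta$ whenever $H(\mu)>A_2\sqrt J$.

*Decomposition of the remaining covariances.* Suppose $H(\mu)\le A_2\sqrt J$. It suffices to find a decomposition with $S(F_1)\lesssim1$ and $T(C_2)\lesssim\sqrt J$. Then $T_A(C)<A\sqrt J$ for a large enough constant $A$.

Let $\mathcal S=\{k\ge2:\mu_k>t_k,\ j(k)<j_*\}$. On these rings $r_k\asymp2^{j(k)}$, so

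$$\sum_{k\in\mathcal S}r_k^{2\beta}F(B_k)\lesssim J^{-1/2}\sum_{k\in\mathcal S}t_k\mu_k\le A_2. \tag{7}$$

Rings of scale $j_*$ satisfy $t_k^2\gtrsim\sqrt J$. To see this, note that $n^22^{-j_*(4\beta+D)}\lesssim1$ in both versions. In the second, $v_k\gtrsim2^{j_*D}$, so $J/t_k^2\lesssim1$. In the first, $v_k\gtrsim2^{j_*D}/\max(1,2^{j_*}\ell)$, so $J/t_k^2\lesssim\max(1,n^{1/D}\ell)\le\sqrt J$. Consequently

$$\sum_{k\notin\mathcal S}\mu_k^2\le H(\mu)+\frac{H(\mu)^2}{\min_{j(k)=j_*}t_k^2}\lesssim\sqrt J. \tag{8}$$

For $\mathcal C_{\rm iso}$, let $F_1$ be the restriction of $F$ to $B_1$ and the rings in $\mathcal S$. The required bounds follow from (7), (8) and Lemma 1(iii).

For $\mathcal C_{\rm mon}$, the spectral density on $B_{k+1}$ is at most $F(B_k)/v_k$, and $v_{k+1}\asymp v_k$. Let $F_1$ be the restriction of $F$ to $B_1$, $B_2$ and the rings $B_{k+1}$ with $k\in\mathcal S$. Then (7) bounds $S(F_1)$, while (8) and Plancherel's identity bound $T(C_2)$. ∎

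**Proof of Result 2.** Write $Z=Z_1+Z_2$ in distribution, with independent summands, $S(F_1)\le\epsilon$ and $T(C_2)<\epsilon$. Let $\zeta$ be smooth, compactly supported and equal to 1 on the unit cube. Since $E|\widehat{\zeta Z_1}|^2=|\hat\zeta|^2*F_1$, the expected squared Sobolev norm of $\zeta Z_1$ is $\lesssim\epsilon$. So $Z_1$ satisfies A2 except with probability $O(\epsilon)$.

Given $Z_1$ and the sites, $Y$ is normal with mean $(Z_1(X_i))_i$ and covariance $\{1+C_2(0)\}I+\Delta$. Here $\Delta$ has zero diagonal and $E\|\Delta\|_F^2\lesssim T(C_2)$. This covariance is at least $I$, with or without $\Delta$. The Kullback–Leibler divergence caused by deleting $\Delta$ is therefore at most $\|\Delta\|_F^2/2$. By Pinsker's inequality, the law of the data is within $O(\sqrt\epsilon)$ in total variation of a mixture of null laws. ∎

Let $P_0$ be the law under which the $Y_i$ are independent standard normal variables, independent of the sites.

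**Lemma 4.** *Let $\rho_1,\dots,\rho_K$ be covariances with spectral densities $\varphi_k$, where $K\le n$, and put $p=K^{-1/2}$. Suppose that*

*(a) $n^2\sum_l\varphi_k*\varphi_l\lesssim1$ everywhere, for each $k$;*

*(b) $n\sum_k\varphi_k\lesssim K^{-1/4}$ everywhere;*

*(c) $\sum_k\rho_k(0)^2\lesssim1$;*

*(d) $pn^2\int(\sum_k\rho_k^2)^2\lesssim1$.*

*Let $b_k$ be independent Bernoulli$(p)$ variables and $\rho_b=\sum_kb_k\rho_k$. Let $P_b$ be the law of (1) with $m=0$, $C=\delta\rho_b$ and $e_i\sim N(0,1-C(0))$. Then for small $\delta>0$, every test satisfies*

$$E_b\big[I\{\delta\rho_b(0)\le1\}\,P_b(\text{reject})\big]\le P_0(\text{reject})+O(\sqrt\delta).$$

*Proof.* Let $\Delta_k$ have zero diagonal and off-diagonal entries $\rho_k(X_i-X_j)$. Put

$$\Delta_b=\sum_kb_k\Delta_k,\qquad G_{kl}=\operatorname{tr}(\Delta_k\Delta_l),\qquad y=Gb,\qquad |b|=\sum_kb_k .$$

We first show that each of

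$$\rho_b(0),\qquad\|y\|_\infty,\qquad p\|y\|^2,\qquad p\Big|\sum_ly_l\Big|,\qquad\operatorname{tr}\Delta_b^4 \tag{9}$$

has bounded expectation over $b$ and the sites.

Let $\bar\rho=p\sum_k\rho_k$. By (c), $|\bar\rho|\le\bar\rho(0)\lesssim1$, which handles the first quantity. By (a), the Gram matrix of the functions $n\rho_k$ in $L^2(\mathbb R^D)$ has nonnegative entries and bounded row sums. Hence

$$n^2\|\rho_b\|_2^2\lesssim|b|,\qquad n^2\|\bar\rho\|_2^2\lesssim1,\qquad n^2\sum_l\Big(\int\rho_lh\Big)^2\lesssim\|h\|_2^2\quad(h\in L^2). \tag{10}$$

The matrix $\bar G=EG$ has entries $n(n-1)\int(\varphi_k*\varphi_l)|\hat f|^2$. These too are nonnegative with bounded row sums. Since $E|b|=1/p$, the three quantities involving $y$ have bounded means when $y$ is replaced by $\bar Gb$.

For the difference, Hoeffding's variance formula and (10) give, for fixed $b$,

$$\begin{aligned}E\|(G-\bar G)b\|^2&\lesssim n^2\int\rho_b^2\sum_l\rho_l^2+n^3\sum_lE\Big\{\int\rho_l(x)\rho_b(x)f(X_1-x)\,dx\Big\}^2\\&\lesssim n^2\int\rho_b^2\sum_l\rho_l^2+\frac{|b|}n .\end{aligned} \tag{11}$$

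Since $E_b\rho_b^2\le\bar\rho^2+p\sum_k\rho_k^2$, the mean of (11) over $b$ is bounded, by (c), (d) and (10). This handles all three quantities, because $\|x\|_\infty$ and $p|\sum_lx_l|$ are at most $\|x\|$.

For the last quantity, classify the closed walks of length four by whether they visit four, three or two sites. The expectation for four distinct sites is the trace of the fourth power of the operator with kernel $\rho_b(x-x')$ on $L^2(f)$. Bound it by the squared operator norm times the squared Hilbert–Schmidt norm. For fixed $b$ this gives

$$E\operatorname{tr}\Delta_b^4\lesssim n^4\Big\|\sum_k\varphi_k\Big\|_\infty^2\|\rho_b\|_2^2+n^3\|\rho_b\|_2^4+n^2\|\rho_b\|_4^4 .$$

The first two terms are $\lesssim p|b|+|b|^2/n$, which has bounded mean because $K\le n$. So does the third, since $E_b\rho_b^4\lesssim\bar\rho^4+p(\sum_k\rho_k^2)^2$.

Let $\mathcal E_b$ be the event that all the quantities in (9) are at most $1/\delta$. It depends only on $b$ and the sites, and has probability $1-O(\delta)$. On it, $\delta\rho_b(0)\le1$ and $\operatorname{tr}(\delta\Delta_b)^4\le\delta^3$.

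Given the sites, let $L_b$ be the likelihood ratio of $N(0,I+\delta\Delta_b)$ to $N(0,I)$. Let $b'$ be an independent copy of $b$. On $\mathcal E_b\cap\mathcal E_{b'}$, Gaussian integration gives

$$E_0(L_bL_{b'}\mid X)=\det(I-\delta^2\Delta_b\Delta_{b'})^{-1/2}\le\exp\big\{\tfrac12\delta^2\langle y,b'\rangle+\tfrac12\delta^3\big\}.$$

Here we used $-\log\det(I-\Xi)\le\operatorname{tr}\Xi+\|\Xi\|_F^2$ for $\|\Xi\|_{\rm op}\le1/4$, together with $\|\Delta_b\Delta_{b'}\|_F^2\le(\operatorname{tr}\Delta_b^4\operatorname{tr}\Delta_{b'}^4)^{1/2}$. On $\mathcal E_b$, the inequality $e^x-1\le x+x^2$ for $|x|\le1$ gives

$$E_{b'}e^{\delta^2\langle y,b'\rangle/2}\le\exp\Big\{p\sum_l(e^{\delta^2y_l/2}-1)\Big\}\le e^\delta .$$

Thus $\bar L=E_b\{I(\mathcal E_b)L_b\}$ satisfies $E_0\bar L=1-O(\delta)$ and $E_0\bar L^2\le e^{2\delta}$. It follows that $E_0|\bar L-1|=O(\sqrt\delta)$. Adding the probability of the complement of $\mathcal E_b$ proves the lemma. ∎

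**Proof of Result 3.** For each class we construct a family satisfying Lemma 4, with $K\asymp J$, such that for fixed $\delta,Q$ and large $n$,

$$T_Q(\delta\rho_b)\gtrsim\delta^2|b|\qquad\text{whenever }|b|\ge\sqrt K/2 . \tag{12}$$

The conditions $|b|\ge\sqrt K/2$ and $\delta\rho_b(0)\le1$ hold together with probability $1-O(\delta)-o(1)$. For small $\delta$, Lemma 4 then gives one such $b$ with power at most $2\eta$.

*The class $\mathcal C_{\rm iso}$.* Let $\chi\ge0$ be a smooth radial covariance supported in the unit ball, with $\chi(0)=1$. A normalized self-convolution of a radial bump function will do. Its spectral density $\tilde\chi$ is a Schwartz function and is positive at 0. Let $\sigma_k$ be the uniform probability measure on the sphere of radius $k$. Put $K=\lfloor N^{1/D}\rfloor$ and

$$\rho_k(x)=K^{-1/2}\chi(x/\ell)\,\hat\sigma_k(x/\ell),\qquad K<k\le2K. \tag{13}$$

Then $\varphi_k(\omega)=K^{-1/2}\ell^D(\tilde\chi*\sigma_k)(\ell\omega)$. The measure $\sum_k\sigma_k$ gives mass $\lesssim K^{1-D}$ to every unit ball. Therefore

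$$\sum_k\varphi_k\lesssim K^{1/2-D}\ell^D,\qquad n\sum_k\varphi_k\lesssim K^{-1/2}. \tag{14}$$

Since $\int\varphi_k=K^{-1/2}$ and $N\asymp K^D$, conditions (a), (b) and (c) follow. The Bessel function bound $|\hat\sigma_k(x)|\lesssim(1+k|x|)^{-(D-1)/2}$ gives

$$n^2\int\Big(\sum_k\rho_k^2\Big)^2\lesssim N\int_{|x|\le1}(1+K|x|)^{2-2D}dx\lesssim\log K, \tag{15}$$

which proves (d).

Let $V$ be the union of the rings $\{k-1\le\ell|\omega|\le k+1\}$ with $b_k=1$. The spectral mass of $\delta\rho_b$ on $V$ is $\gtrsim\delta|b|K^{-1/2}$. If $S(F_1)\le Q$, then $F_1(V)\le QK^{-2\beta}$, so $F_2$ retains at least half of this mass. The set $V$ meets $\lesssim|b|K^{D-1}$ cubes. Lemma 1(ii) gives (12).

*The class $\mathcal C_{\rm mon}$.* Let $\epsilon=\min(\kappa,1/2)$. For the $K\asymp\log n$ integers $k$ with $n^{2-\epsilon}\le2^{kD}\le n^2$, put

$$\rho_k(x)=h_ke^{-2^k|x|},\qquad h_k=2^{kD/2}/n .$$

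Then $\int\varphi_k=h_k$ and $\varphi_k\lesssim2^{-kD/2}/n$, so $n^2\varphi_k*\varphi_l\lesssim2^{-|k-l|D/2}$. Also $\|\rho_k^2\|_2\lesssim h_k/n$. Summing geometric series gives (a)–(d).

If $b_k=1$, the ring $V_k=\{2^k\le|\omega|<2^{k+1}\}$ has spectral mass $\gtrsim\delta h_k$. Moreover $F_1(V_k)/h_k\le Qn2^{-kD}\le Qn^{-1/2}$, because $\beta>D/4$. By A4, $2^k\ell\ge1$, so $V_k$ meets $\lesssim(2^k\ell)^D$ cubes. Lemma 1(ii) again gives (12). ∎

**Proof of the Corollary.** Let $C$ vanish for $|x|>\ell$. Its spectral density is at most $\|C\|_1\lesssim\ell^{D/2}\|C\|_2$. Suppose $C=C_1+C_2$ with $S(F_1)\le Q$. Splitting $F_1$ at frequency $\epsilon/\ell$ gives

$$|C_1|\le C_1(0)\lesssim\epsilon^D\ell^{-D/2}\|C\|_2+Q(\ell/\epsilon)^{2\beta}.$$

Choose a small constant $\epsilon$ and use the triangle inequality in $L^2([-\ell,\ell]^D)$ to absorb the first term. This gives $T(C)\lesssim T_Q(C)+Q^2N\ell^{4\beta}$. Result 1 now proves the upper bound.

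Result 3 gives the first term of the lower bound. For the second, take $C(x)=\epsilon\ell^{2\beta}\chi(x/\ell)$. It has $S(F)\lesssim\epsilon$ and $T(C)\asymp\epsilon^2N\ell^{4\beta}$. The decomposition with $C_2=0$ does not depend on the maximum lag, so Result 2 applies. Take $\epsilon$ small. ∎

**Proof of Result 4.** We use two published inequalities.

- If $x_1,\dots,x_n$ are i.i.d. vectors in a Hilbert space with $\|x_i\|^2\le h$, then $E\|\sum_ix_i\otimes x_i\|_{\rm op}\lesssim n\|E\,x_1\otimes x_1\|_{\rm op}+h\log n$ (Rudelson, 1999; Oliveira, 2010).
- If $q$ is a nonzero polynomial of degree at most two in a standard normal vector, then $\Pr\{|q|\le\epsilon(Eq^2)^{1/2}\}\lesssim\sqrt\epsilon$ (Carbery and Wright, 2001).

Take the family (13). Put $h=(\log n)^{-2}$ and $\delta=h\sqrt K$, and let $C=\delta\rho_k$ with $k$ uniform on $\{K+1,\dots,2K\}$. Then $C(0)=h$. Since $QK^{-2\beta}=o(h)$, the argument for (12), with a single ring, gives $T_Q(C)\gtrsim\delta^2\asymp N^{1/D}(\log n)^{-4}$.

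The covariance of $Y$ given the sites is $\Sigma=I+\delta\Delta_k$. The matrix $hI+\delta\Delta_k$ is the Gram matrix of the i.i.d. vectors $e^{i\omega\cdot X_i}$ in $L^2(F)$. These have squared norm $h$, and their second-moment operator has norm $\lesssim\delta\|\varphi_k\|_\infty$. The first inequality and (14) give

$$E\|\Sigma-I\|_{\rm op}\lesssim h\log n\to0 .$$

Summing (11) over the coordinate vectors $b$ and using (15) gives $E\|G-\bar G\|_F^2\lesssim\log n$. Hence

$$\frac1K\sum_k\{\delta\operatorname{tr}(W\Delta_k)\}^2\le h^2\|G\|_{\rm op}\|W\|_F^2=o_p(1)\|W\|_F^2 .$$

Write $Y=\Sigma^{1/2}\xi$ with $\xi$ standard normal. Given $k$ and the sites, $Y^TWY-\xi^TW\xi$ has mean $\delta\operatorname{tr}(W\Delta_k)$ and variance $2\|\Sigma^{1/2}W\Sigma^{1/2}-W\|_F^2$. It is therefore $o_p(1)\|W\|_F$.

Given the sites, $\xi^TW\xi-w$ has variance $2\|W\|_F^2$. By the second inequality, the test makes the same decision for $Y$ and for $\xi$ with probability $1-o(1)$. This is trivially true when $W=0$. The power averaged over $k$ is thus at most $\eta+o(1)$, and the same bound holds for some $k$. ∎

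**Proof of Result 5.** Take $C(x)=\epsilon\cos(\lambda x_1)$, with $\lambda$ uniform on $[L,2L]$. For large $L$, a component with $S(F_1)\le Q$ has mass at most $\epsilon/2$. Lemma 1(i) then gives $T_Q(C)\gtrsim\epsilon^2N$.

The field is $Z(x)=\sqrt{2\epsilon V}\cos(\lambda x_1+\vartheta)$, with $V$ standard exponential and $\vartheta$ an independent uniform phase. The first coordinates of the sites are almost surely linearly independent over the rationals. By the Kronecker–Weyl theorem, as $L\to\infty$ with $n$ fixed, the $n$ phases converge in distribution to independent uniform phases $\vartheta_i$. Convolution with the normal errors turns this into convergence in total variation, first given the sites and then jointly with them.

In the limit, $Y_i=\sqrt{2\epsilon V}\cos\vartheta_i+e_i$. Given $V$, these variables are i.i.d., centered and independent of the sites, with variance $1+\epsilon V$. This is a null law unless $V>1/\epsilon$, an event of probability $e^{-1/\epsilon}<\epsilon$. For large $L$ the power averaged over $\lambda$ is therefore at most $\eta+\epsilon$, and so is the power at some $\lambda$. ∎
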